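# LOCAL ERRORS DO NOT ACCUMULATE IN MEAN-PRESERVING SPLIT GIBBS SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A split-Gibbs sampler becomes cheap when its prior draw keeps the denoising mean and approximates only the fluctuation around it. For a Gaussian prior, a recent theorem bounds the resulting stationary covariance error with a sharp factor 1/2. We bound the entire output law, for every log-concave prior and every update that preserves the conditional mean. Its Kullback–Leibler (KL) divergence from the posterior is at most 8/3 times the expected error of a single sweep, whatever the dimension, conditioning, or mixing time. For smooth priors the coefficient tends to the optimal value 2 as the coupling decreases. The bound also covers finite annealed runs. In chi-square divergence we determine the worst case exactly: a one-sweep error $\varepsilon<1/2$ gives stationary error at most $2\varepsilon/(1-2\varepsilon)$, and no smaller bound holds. The results apply to a two-call finite-difference update and fail without log-concavity.

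## 1 INTRODUCTION

Split-Gibbs methods sample a posterior by alternating a measurement step and a denoising draw (Vono et al., 2019; Wu et al., 2024). With a diffusion prior, the draw is the expensive part. Anonymous (2026) replaces it with the denoiser's prediction plus inexpensive noise, built from a local response and a covariance table. Every sweep then makes an error, and a slowly mixing chain repeats that error many times.

Theorem 1 of that paper shows that repetition does little harm in one setting. Take a Gaussian prior and a Gaussian update with the exact mean and a fixed covariance, whose relative error lies in $[-\epsilon_-,\epsilon_+]$. At stationarity, after one exact sweep, the relative covariance error lies in $[-\epsilon_-/2,\epsilon_+/2]$. The proof solves a linear recursion. In that setting the denoiser's Jacobian is constant, so the theorem does not reach the input dependence that motivates the method.

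We show that errors also fail to accumulate under a log-concave prior, provided each update has the exact conditional mean. The prior may be nonsmooth or constrained. The update may be input-dependent, non-Gaussian, or singular. Theorem 1 below bounds the output KL divergence by a universal multiple of the one-sweep error, at stationarity and along finite schedules. Theorem 2 gives the exact worst case in chi-square divergence.

General perturbation bounds multiply the one-sweep error by a relaxation time or by the number of sweeps. We know of no earlier full-law bound for this class that removes that factor. Section 4 states the results, and Section 5 gives the lower bounds.

## 2 BACKGROUND

Let the prior be $p\propto e^{-V}$, with $V:\mathbb R^d\to(-\infty,\infty]$ convex. Write $L$ for a Lipschitz constant of $\nabla V$, and set $L=\infty$ if there is none. The posterior is
$$\pi(dx)\propto p(dx)\,e^{-|y-Ax|^2/(2\sigma_y^2)}.$$
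We write $\gamma_t=\mathcal N(0,tI)$, and $W_2$ for the quadratic Wasserstein distance.

**The compensated sweep.** A coupling $\eta>0$ is *admissible* if $\eta\|A\|<\sigma_y$. Put $F=I-\eta^2\sigma_y^{-2}A^\top A$ and $b=\eta^2\sigma_y^{-2}A^\top y$. The observation kernel and denoising conditional are
$$O_\eta(x,\cdot)=\mathcal N(Fx+b,\eta^2F),\qquad p_\eta(dx\mid u)\propto p(dx)\,e^{-|x-u|^2/(2\eta^2)}.$$
With $\mu_\eta=\pi O_\eta$, expanding the exponents gives the identity of Wang et al. (2026, Appendix A.5):
$$\pi(dx)\,O_\eta(x,du)=\mu_\eta(du)\,p_\eta(dx\mid u).\tag{1}$$
The conditional has mean $m_\eta(u)$ and covariance $\eta^2J_\eta(u)$, where $J_\eta=\nabla m_\eta$. Log-concavity gives $0\preceq J_\eta\preceq I$.

**Approximate conditional updates.** In suitable linear coordinates, the exact chain is the proximal sampler (Lee et al., 2021). Chen et al. (2022) prove its $1/N$ rate for log-concave targets. Analyses of inexact versions commonly add errors along the run (Guo et al., 2026, Proposition 8). Stationary bounds instead depend on a spectral gap (Negrea & Rosenthal, 2021). Closest in form to our result, Lin et al. (2026, Theorem 3.2) bound the stationary KL error of finite-state Gibbs samplers by the mean update error times an entropic relaxation constant of the scan.

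Nguyen & Nguyen (2026) give Wasserstein bounds for kinetic Langevin steps within split Gibbs, assuming a smooth, strongly convex potential. Akhtar et al. (2026) study covariance matching along one reverse diffusion trajectory. Fathi & Mikulincer (2020) prove transport stability for invariant laws of diffusions.

**Transport and variance inequalities.** Our main lemma is modeled on the symmetrized Talagrand inequality of Fathi (2018), with an entropic transport cost as in Conforti & Ripani (2018). Its standard Gaussian case is dual to the reverse hypercontractivity of Nakamura & Tsuji (2024), which Cordero-Erausquin et al. (2025) extended beyond even functions. Those proofs also use the Brascamp–Lieb variance inequality. Our telescoping and averaging follow the pattern of Durmus et al. (2019). The chi-square proof adapts the classical Cordes perturbation argument for elliptic equations, using the improved Poincaré inequality of Cordero-Erausquin et al. (2004).

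## 3 METHOD

### 3.1 MEAN-PRESERVING UPDATES

A kernel $q(dx\mid u)$ is *mean-preserving* at coupling $\eta$ if $\int x\,q(dx\mid u)=m_\eta(u)$ for all $u$. Every Gaussian update $\mathcal N(m_\eta(u),\eta^2S(u))$ qualifies.

The finite-difference update of Anonymous (2026) does not quite qualify, because its response can have nonzero mean. An independent uniform sign $\omega\in\{\pm1\}$ corrects this with no further denoiser call:
$$x'=m_\eta(u)+\eta\big(\omega G_\delta+R^{1/2}\xi'\big),\qquad G_\delta=\frac{m_\eta(u+\delta\xi)-m_\eta(u)}{\delta}.\tag{2}$$
Here $\xi,\xi'\sim\gamma_1$ are independent, and $R\succeq0$ is a fixed table. We set $G_0=J_\eta(u)\xi$, which gives that paper's ideal update.

### 3.2 SCHEDULE, LOCAL ERROR, AND READOUT

Fix admissible couplings $\eta_0\ge\eta_1\ge\cdots$ and corresponding mean-preserving kernels $q_n$. Starting from $x_0\sim\rho_0$, draw
$$u_n\sim O_{\eta_n}(x_n,\cdot),\qquad x_{n+1}\sim q_n(\cdot\mid u_n).$$
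Let $\rho_n$ and $\nu_n$ be the laws of $x_n$ and $u_n$. The *local error* is
$$e_n(u)=\mathrm{KL}\big(q_n(\cdot\mid u)*\gamma_{\eta_{n+1}^2}\,\big\|\,p_{\eta_n}(\cdot\mid u)*\gamma_{\eta_{n+1}^2}\big).\tag{3}$$
It does not involve $A$ or $y$, and it never exceeds the divergence before smoothing. It can be finite even when $q_n$ is deterministic or leaves the support of the prior.

The output after $n$ sweeps is one exact draw from $p_{\eta_n}(\cdot\mid u_n)$. Call its law $\pi_n$. This is the final sweep used in the Gaussian theorem. When $\eta$ and $q$ are fixed, we drop the index, write $\nu$ for the stationary law of $u_n$, and write $\pi_{\rm out}$ for the corresponding output law.

## 4 WHAT THE LOCAL ERROR CONTROLS

Throughout this section the prior is log-concave and the updates are mean-preserving. Appendix A contains the proofs. Define
$$K(\ell)=2+\frac{2\ell}{8+3\ell},\qquad K(\infty)=\frac83.$$

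**Theorem 1 (Output bound in relative entropy).** *For every $N\ge1$,*
$$\sum_{n<N}\eta_n^2\,\mathrm{KL}(\pi_n\|\pi)\le\frac12W_2^2(\rho_0,\pi)+\sum_{n<N}\eta_n^2\,K(\eta_n^2L)\,\mathbb E\,e_n(u_n).\tag{4}$$
*If $\eta$ and $q$ are fixed and $e$ is bounded, the chain has a unique stationary law, and*
$$\mathrm{KL}(\pi_{\rm out}\|\pi)\le K(\eta^2L)\,\mathbb E_\nu e\le\tfrac83\,\mathbb E_\nu e.\tag{5}$$

Suppose the run stops at an independent index $n<N$, chosen with probability proportional to $\eta_n^2$. By convexity, the output divergence is at most the right side of (4) divided by $\sum_{n<N}\eta_n^2$. Local errors therefore enter through their average.

The final draw may also be inexact. Replacing it by any kernel $r$ adds at most the expectation of $\mathrm{KL}(r(\cdot\mid u)\|p_\eta(\cdot\mid u))$ to the output bound.

**Theorem 2 (Exact worst case in chi-square divergence).** *Fix $\eta$ and $q$, and suppose that*
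$$\chi^2\big(q(\cdot\mid u)*\gamma_{\eta^2}\,\big\|\,p_\eta(\cdot\mid u)*\gamma_{\eta^2}\big)\le\varepsilon\quad\text{for all }u.$$
*If $\varepsilon<1/2$, then*
$$\chi^2(\pi_{\rm out}\|\pi)\le\frac{2\varepsilon}{1-2\varepsilon}.\tag{6}$$
*For each such $\varepsilon$, the right side is the supremum over priors, measurements, couplings, and updates, already in dimension one. For $\varepsilon\ge1/2$, that supremum is infinite.*

We next use the hypothesis of the Gaussian theorem, now with an input-dependent covariance. Put $g(a)=a-\log(1+a)$.

**Corollary 1 (Relative covariance error).** *Let $\ell=\eta^2L<\infty$ and $q(\cdot\mid u)=\mathcal N(m_\eta(u),\eta^2S(u))$. Suppose that*
$$-\epsilon_-J_\eta(u)\preceq S(u)-J_\eta(u)\preceq\epsilon_+J_\eta(u)$$
*for all $u$, where $0\le\epsilon_-\le1$ and $\epsilon_+\ge0$. With $g_*=\max\{g(-\epsilon_-/2),\,g(\epsilon_+/2)\}$,*
$$\mathrm{KL}(\pi_{\rm out}\|\pi)\le d\,(1+\ell/8)\big[g_*+(1+\epsilon_+/4)\ell\big].\tag{7}$$

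The halving of $\epsilon_\pm$ thus survives in a bound on the full law. The next result needs neither smoothness nor an accurate table. It involves the residual $\Phi_\eta=J_\eta(I-J_\eta)$ identified by Anonymous (2026).

**Corollary 2 (Two-call local response).** *For update (2), let $\zeta(u)^2=\mathbb E_\xi|G_\delta-J_\eta(u)\xi|^2$. Then*
$$\mathrm{KL}(\pi_{\rm out}\|\pi)\le\tfrac43\,\mathbb E_\nu\Big[\big(\sqrt{\operatorname{tr}\Phi_\eta}+\zeta\big)^2+\operatorname{tr}R\Big].\tag{8}$$
*If $V$ is $\Lambda$-Lipschitz, then $\mathbb E_\nu\operatorname{tr}\Phi_\eta\le\eta\Lambda\sqrt{\operatorname{tr}F^{-1}}$.*

For example, with an $\ell^1$ prior, the exact response alone has KL bias $O(\eta)$.

## 5 EXAMPLES THAT DELIMIT THE BOUNDS

At small coupling, a uniform variance error changes the temperature of the chain. This gives both of the following obstructions.

**Proposition 1 (Lower bounds).** *Use the Gaussian update with $S(u)=(1+2a)J_\eta(u)$, where $a\ge-1/2$.*

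1. *In every dimension there are smooth log-concave instances with $\eta^2L\to0$ along which*
$$\sup_u e(u)\to\tfrac d2\,g(a),\qquad \mathrm{KL}(\pi_{\rm out}\|\pi)\to d\,g(a).$$
*In each coordinate, the ratio of output variance to posterior variance has lower limit at least $(1+a)^2$.*
2. *For every $a>0$ there are smooth one-dimensional instances, not log-concave, along which $\sup_u e(u)\to g(a)/2$ and $\mathrm{TV}(\pi_{\rm out},\pi)\to1$.*

Part 1 shows that no coefficient below 2 is possible in (5), at any error level, and that the leading term of (7) is attained. Since $(1+a)^2>1+a$ for $a>0$, it also shows that the Gaussian covariance inequality is false for general log-concave priors. Part 2 shows that, without log-concavity, arbitrarily small local errors can destroy the output.

## 6 DISCUSSION

Under a log-concave prior, an update with the correct mean need not become more accurate as mixing slows or the run lengthens. Its stationary bias is at most a constant times the error of one sweep.

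The chi-square bound is exact. The best universal KL coefficient lies in $[2,8/3]$, and we have not determined it. For Gaussian priors, the earlier covariance inequality gives directional information that our bounds do not imply. Our finite-run guarantee uses a random stopping index, and any phase at inadmissible couplings enters only through $\rho_0$. Errors in a learned denoising mean are not covered.

## A DERIVATIONS AND PROOFS

For random vectors, put $\operatorname{cov}(X,Y)=\mathbb E[X\cdot Y]-\mathbb EX\cdot\mathbb EY$ and $\operatorname{Var}X=\operatorname{cov}(X,X)$. Covariance matrices are written $\operatorname{Cov}$. The mean and differential entropy of a law $\beta$ are $m_\beta$ and $h(\beta)$. A density $e^{-H}$ is *$k$-strongly log-concave* if $H-k|x|^2/2$ is convex.

### A.1 STANDARD FACTS

**(F1)** If $H\in C^2$ and $\nabla^2H\succ0$, then $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2H)^{-1}\nabla f]$ under $e^{-H}$ (Brascamp & Lieb, 1976). Any $k$-strongly log-concave $\alpha$ satisfies $\operatorname{Var}_\alpha f\le k^{-1}\mathbb E_\alpha|\nabla f|^2$ and $\mathrm{KL}(\beta\|\alpha)\ge k|m_\beta-m_\alpha|^2/2$.

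**(F2)** Suppose $kI\preceq\nabla^2H\preceq k'I$, where $k>0$ and $k'=\infty$ allows nonsmooth $H$. By (F1) and Cramér–Rao, the covariance lies between $I/k'$ and $I/k$. The potential of $e^{-H}*\gamma_t$ is smooth, with gradient $(z-\mathbb E[X\mid z])/t$ and Hessian $I/t-\operatorname{Cov}(X\mid z)/t^2$. That Hessian therefore lies between $(t+1/k)^{-1}I$ and $(t+1/k')^{-1}I$.

**(F3)** Let $\rho,\rho^\circ$ be smooth positive log-concave densities with finite Fisher information, and let $(X,X^\circ)$ be their $W_2$-optimal coupling. Displacement convexity of entropy gives
$$\mathbb E\big[(\nabla\log\rho(X)-\nabla\log\rho^\circ(X^\circ))\cdot(X-X^\circ)\big]\ge0$$
(Ambrosio et al., 2008, Sections 10.1 and 10.4).

**(F4)** For $t>0$ and laws $\beta,\sigma$ with finite second moments, define
$$M(\beta,\sigma)=\sup_P\big\{\mathbb E_P[X\cdot Z]-t\,\mathrm{KL}(P\|\beta\otimes\sigma)\big\},$$
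where $P$ ranges over their couplings. The optimizer is $e^{(x\cdot z-\varphi(x)-\psi(z))/t}\beta(dx)\sigma(dz)$, with $\varphi\in L^1(\beta)$ and $\psi\in L^1(\sigma)$. Its value is $\int\varphi\,d\beta+\int\psi\,d\sigma$ (Nutz, 2022, Section 4). We use the everywhere-defined versions
$$\varphi(x)=t\log\!\int e^{(x\cdot z-\psi(z))/t}\sigma(dz),\qquad\psi(z)=t\log\!\int e^{(x\cdot z-\varphi(x))/t}\beta(dx).\tag{9}$$
They are convex, possibly infinite, and bounded below by affine functions by Jensen's inequality.

**(F5)** The optimal transport map $T$ from $\gamma_1$ to a 1-strongly log-concave law is Lipschitz, with symmetric Jacobian $0\preceq\nabla T\preceq I$ almost everywhere (Caffarelli, 2000).

### A.2 AN ENTROPIC TRANSPORT INEQUALITY

Define
$$\mathcal T_t(\beta,\sigma)=\inf_P\mathrm{KL}\big(P\,\|\,\beta(dx)\,\gamma_t(z-x)\,dz\big),$$
again over couplings of $\beta$ and $\sigma$. This cost inherits joint convexity and weak lower semicontinuity from relative entropy. For the latter, note that couplings of convergent marginals are tight.

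**Lemma 1.** *Let $\alpha=e^{-|x|^2/2-U}$ be a probability density, with $U$ convex and $\nabla U$ $\ell$-Lipschitz, where $\ell=\infty$ is allowed. Let $q$ have the same mean as $\alpha$. For every law $\beta$ and every $0<t\le1$,*
$$t\,\mathcal T_t(\beta,q*\gamma_t)\le\mathrm{KL}(\beta\|\alpha)+K(\ell)\,\mathrm{KL}(q*\gamma_t\|\alpha*\gamma_t).\tag{10}$$

The coefficient of $\mathrm{KL}(\beta\|\alpha)$ is exactly one, which will make the sweeps telescope. We first prove an estimate on mean shifts.

**Lemma 2.** *Let $\rho^\circ\propto e^{-\lambda|x|^2/2-U}$, with $\lambda>0$, $U$ smooth, and $0\preceq\nabla^2U\preceq\ell I$ for some $0<\ell<\infty$. Let $\rho$ be as in (F3), and put $w=\lambda^{-1}\nabla\log(\rho/\rho^\circ)$ and $D=m_\rho-m_{\rho^\circ}$. Then*
$$D\cdot\mathbb E_\rho w\le|\mathbb E_\rho w|^2+c\operatorname{Var}_\rho w,\qquad c=\frac{\ell}{4(\lambda+\ell)}.$$

*Proof.* Under the coupling of (F3), set
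$$\Delta=X-X^\circ,\quad r=\lambda^{-1}\big(\nabla U(X)-\nabla U(X^\circ)\big),\quad v=\operatorname{Var}\Delta,\quad k=\operatorname{cov}(\Delta,r).$$
The score difference in (F3) equals $\lambda(w(X)-\Delta-r)$ and has mean zero. Hence $\mathbb Ew=D+\mathbb Er$ and $\operatorname{cov}(w,\Delta)\ge v+k$. Cocoercivity of $\nabla U$ gives $\Delta\cdot r\ge(\lambda/\ell)|r|^2$. Therefore
$$D\cdot\mathbb Ew-|\mathbb Ew|^2\le-D\cdot\mathbb Er=k-\mathbb E[\Delta\cdot r]\le k-(\lambda/\ell)\operatorname{Var}r.$$
If $k\le0$, this proves the claim. Otherwise $v>0$, and Cauchy–Schwarz gives $\operatorname{Var}r\ge k^2/v$ and $\operatorname{Var}w\ge(v+k)^2/v$. With $\theta=k/(v+k)$,
$$k-\frac{\lambda k^2}{\ell v}=\frac{(v+k)^2}{v}\Big[\theta-\Big(1+\frac\lambda\ell\Big)\theta^2\Big]\le c\,\frac{(v+k)^2}{v}\le c\operatorname{Var}w.\qquad\square$$

*Proof of Lemma 1.* We maximize a centered version of the deficit in (10), then show that the maximum is not positive.

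**Regularization.** Apply the kernel $x\mapsto(x+\sqrt s\,\xi)/(1+s)$, with $\xi\sim\gamma_1$, to $\alpha$, $\beta$, and $q$. The means of $\alpha$ and $q$ remain equal. Neither divergence in (10) increases. For the second, note that the new $q*\gamma_t$ is a rescaling of $q*\gamma_{s+t(1+s)^2}$, and likewise for $\alpha$.

By (F2), the new $U$ is smooth and satisfies $sI\preceq\nabla^2U\preceq\ell_sI$, where $\ell_s<\infty$ and $\ell_s\to\ell$ as $s\to0$. By lower semicontinuity of $\mathcal T_t$, we may therefore assume that $U$ is smooth and strongly convex, with $\ell<\infty$. Translate so that $m_\alpha=0$, and write
$$\alpha_t=\alpha*\gamma_t=e^{-|z|^2/(2(1+t))-U_t}.$$
By (F2), $U_t$ is strongly convex with bounded Hessian.

**The functional.** Fix $C>K(\ell)$ and put $\kappa=C/(1+t)-1>0$. On pairs for which both divergences are finite, define
$$\begin{aligned}\mathcal G(\beta,\sigma)={}&\Big[t\,\mathcal T_t(\beta,\sigma)-\tfrac12|m_\sigma-m_\beta|^2\Big]-\Big[\mathrm{KL}(\beta\|\alpha)-\tfrac12|m_\beta|^2\Big]\\&-C\Big[\mathrm{KL}(\sigma\|\alpha_t)-\frac{|m_\sigma|^2}{2(1+t)}\Big].\end{aligned}\tag{11}$$
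It suffices to prove $\mathcal G\le0$. We then take $\sigma=q*\gamma_t$, which has mean zero, and let $C\downarrow K(\ell)$.

The pairs in question are exactly those with finite entropies and second moments. Expanding the squares gives
$$\begin{aligned}\mathcal G={}&\text{const}+h(\beta)-\int U\,d\beta+(C-t)h(\sigma)-C\int U_t\,d\sigma\\&-\tfrac\kappa2\operatorname{Var}_\sigma Z+m_\beta\cdot m_\sigma-M(\beta,\sigma).\end{aligned}\tag{12}$$
The product coupling shows that the second line is nonpositive. Up to a constant, the first line equals $-\mathrm{KL}(\beta\|\beta_0)-(C-t)\mathrm{KL}(\sigma\|\sigma_0)$, where $\beta_0\propto e^{-U}$ and $\sigma_0\propto e^{-CU_t/(C-t)}$. Thus $\mathcal G$ is bounded above. By (F1), the means are bounded on its superlevel sets.

**Existence of a maximizer.** Given a pair and its potentials (9), define the probability densities
$$\begin{aligned}\beta^+&\propto\exp(-\varphi-U+m_\sigma\cdot x),\\ \sigma^+&\propto\exp\Big(-\frac{\psi+CU_t+\kappa|z-m_\sigma|^2/2-m_\beta\cdot z}{C-t}\Big).\end{aligned}\tag{13}$$
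The Gibbs variational inequality, applied conditionally on $x$, gives $M(\beta',\sigma)\le\int\varphi\,d\beta'+\int\psi\,d\sigma$, with equality at $\beta'=\beta$. The same holds in the other argument. Also $\operatorname{Var}_{\sigma'}Z\le\mathbb E_{\sigma'}|Z-m_\sigma|^2$, with equality at $\sigma'=\sigma$. Substituting in (12) yields
$$\begin{aligned}\mathcal G(\beta^+,\sigma)&\ge\mathcal G(\beta,\sigma)+\mathrm{KL}(\beta\|\beta^+),\\ \mathcal G(\beta,\sigma^+)&\ge\mathcal G(\beta,\sigma)+(C-t)\,\mathrm{KL}(\sigma\|\sigma^+).\end{aligned}\tag{14}$$

Apply these two replacements in turn to a maximizing sequence. The resulting laws are uniformly strongly log-concave and have bounded means, so a subsequence converges in $W_2$.

The functional $M$ is $W_2$-continuous, by the gluing argument of Eckstein & Nutz (2022). Indeed, pass the two coordinates of a coupling independently through optimal transport kernels to nearby marginals. Mutual information does not increase, and Cauchy–Schwarz controls the change in $\mathbb E[X\cdot Z]$. Lower semicontinuity of relative entropy now shows that the limit $(\beta,\sigma)$ maximizes $\mathcal G$.

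By (14), $\beta=\beta^+$ and $\sigma=\sigma^+$. Both laws have all exponential moments, so the potentials (9) are finite and smooth. Let $(X,Z)$ have the optimal law $P$ from (F4). Differentiating (9) gives
$$\nabla\varphi(x)=\mathbb E[Z\mid x],\qquad\nabla\psi(z)=\mathbb E[X\mid z],\qquad\nabla^2\varphi(x)=\operatorname{Cov}(Z\mid x)/t\succ0.$$
In particular, $\nabla\varphi(X)$ and $\nabla\psi(Z)$ are square integrable.

**A correlation bound.** For bounded $f$, the gradient of $\mathbb E[f(Z)\mid x]$ is $\operatorname{Cov}(Z,f\mid x)/t$. The potential of $\beta$ has Hessian at least $\nabla^2\varphi$. By (F1) and linear regression,
$$\begin{aligned}\operatorname{Var}\mathbb E[f\mid X]&\le t^{-1}\,\mathbb E\big[\operatorname{Cov}(f,Z\mid X)\operatorname{Cov}(Z\mid X)^{-1}\operatorname{Cov}(Z,f\mid X)\big]\\&\le t^{-1}\,\mathbb E\operatorname{Var}(f\mid X).\end{aligned}$$
Thus $f\mapsto\mathbb E[f\mid X]$ has squared norm at most $1/(1+t)$ on centered $L^2$ functions. Its adjoint has the same norm. For every square-integrable $w$, therefore,
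$$\operatorname{Var}\mathbb E[w(X)\mid Z]\le\frac{\operatorname{Var}w(X)}{1+t}.\tag{15}$$

**Identifying the maximizer.** Put $\lambda=1+1/t$. We compare
$$\rho_z(x)=P(x\mid z)\propto e^{x\cdot z/t-\lambda\varphi-U+m_\sigma\cdot x},\qquad\rho_z^\circ(x)\propto e^{x\cdot z/t-\lambda|x|^2/2-U}.$$
The second law is the conditional of $\alpha$ after noise $\gamma_t$. By (F2), its mean is $z/(1+t)-t\nabla U_t(z)$. For almost every $z$, $\rho_z$ has finite Fisher information. The quantities in Lemma 2 are
$$w(x)=x-\nabla\varphi(x)+m_\sigma/\lambda,\qquad D(z)=\nabla\psi(z)-\frac z{1+t}+t\nabla U_t(z).$$
Both are square integrable, and $w$ does not depend on $z$.

Using (13) and $C/(1+t)+t\kappa=C-t$, we compute
$$t(C-t)\nabla_z\log P(z\mid x)=(C-t)(x-z)-CD(z)+t(m_\beta+\kappa m_\sigma).$$
This score has conditional mean zero, so
$$C\,\mathbb E[D(Z)\mid X]=(C-t)\big(X-\nabla\varphi(X)\big)+t(m_\beta+\kappa m_\sigma).$$
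Taking the expectation, and then the covariance with $w(X)$, gives
$$\mathbb ED=m_\beta-\frac{m_\sigma}{1+t}=\mathbb Ew,\qquad\operatorname{cov}(D,w)=\Big(1-\frac tC\Big)\operatorname{Var}w.$$
Now integrate Lemma 2 over $z$, subtract $|\mathbb Ew|^2$, and apply (15):
$$\Big(1-\frac tC\Big)\operatorname{Var}w\le\operatorname{Var}\mathbb E[w\mid Z]+c\,\mathbb E\operatorname{Var}(w\mid Z)\le\frac{1+ct}{1+t}\operatorname{Var}w.$$
Since $t\le1$ and $\lambda\ge2$, we have $(1+t)/(1-c)\le K(\ell)<C$. Hence $1-t/C>(1+ct)/(1+t)$, which forces $\operatorname{Var}w=0$.

It follows that $\nabla\varphi(x)=x+m_\sigma-m_\beta$. By (9),
$$\log\mathbb E[e^{v\cdot Z/t}\mid x]=\frac{\varphi(x+v)-\varphi(x)}{t},$$
so $P(\cdot\mid x)=\mathcal N(x+m_\sigma-m_\beta,\,tI)$. The first bracket in (11) is therefore nonpositive. The other two are nonnegative by (F1). Thus $\mathcal G\le0$. $\square$

### A.3 FINITE SCHEDULES AND STATIONARITY

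*Proof of Theorem 1.* Define
$$\mathcal D_n=\inf\big\{\mathrm{KL}\big(P\,\|\,\pi(dx)O_{\eta_n}(x,du)\big):P\text{ couples }\pi\text{ and }\nu_n\big\}.$$
The observation update can be generated as
$$u=F(x+\eta\xi)+b+\eta(F-F^2)^{1/2}\xi',$$
so it is a randomized function of $x+\eta\xi$. Consequently,
$$\mathcal D_n\le\mathcal T_{\eta_n^2}(\pi,\rho_n*\gamma_{\eta_n^2})\le\frac{W_2^2(\pi,\rho_n)}{2\eta_n^2}.\tag{16}$$
The first inequality is data processing. For the second, couple $\pi$ and $\rho_n$ optimally, add noise to the second coordinate, and use convexity of KL.

Take a coupling $P(dx,du)=\nu_n(du)\beta_u(dx)$ with finite cost. By (1) and the chain rule, its cost is
$$\mathrm{KL}(\nu_n\|\mu_{\eta_n})+\int\mathrm{KL}\big(\beta_u\|p_{\eta_n}(\cdot\mid u)\big)\,\nu_n(du).\tag{17}$$
In units of $\eta_n$, the conditional $p_{\eta_n}(\cdot\mid u)$ satisfies the hypothesis of Lemma 1 with $\ell=\eta_n^2L$. Taking $t=\eta_{n+1}^2/\eta_n^2$ gives
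$$\eta_{n+1}^2\mathcal T_{\eta_{n+1}^2}\big(\beta_u,\,q_n(\cdot\mid u)*\gamma_{\eta_{n+1}^2}\big)\le\eta_n^2\Big[\mathrm{KL}\big(\beta_u\|p_{\eta_n}(\cdot\mid u)\big)+K(\eta_n^2L)\,e_n(u)\Big].$$
Under $\nu_n$, the two arguments on the left average to $\pi$ and $\rho_{n+1}*\gamma_{\eta_{n+1}^2}$. Apply Jensen's inequality to this convex, lower semicontinuous cost. Then use (16) and (17), and minimize over $P$:
$$\eta_{n+1}^2\mathcal D_{n+1}+\eta_n^2\,\mathrm{KL}(\nu_n\|\mu_{\eta_n})\le\eta_n^2\mathcal D_n+\eta_n^2K(\eta_n^2L)\,\mathbb E\,e_n(u_n).\tag{18}$$
Sum (18) and bound $\mathcal D_0$ by (16). This proves (4) with $\mathrm{KL}(\nu_n\|\mu_{\eta_n})$ on the left.

By (1) and data processing, $\mathrm{KL}(\pi_n\|\pi)\le\mathrm{KL}(\nu_n\|\mu_{\eta_n})$, which proves (4). For an inexact final kernel, the chain rule adds the term stated in Section 4.

Now fix $\eta$ and $q$, assume that $e$ is bounded, and start at $x_0=0$. The averages $\bar\nu_N=N^{-1}\sum_{n<N}\nu_n$ satisfy
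$$\mathrm{KL}(\bar\nu_N\|\mu_\eta)\le\frac{W_2^2(\delta_0,\pi)}{2N\eta^2}+K(\eta^2L)\int e\,d\bar\nu_N.$$
Their densities are therefore uniformly integrable. Along a subsequence, they converge against all bounded measurable functions to a law $\nu$. One transition changes $\bar\nu_N$ by at most $1/N$ in total variation, so $\nu$ is stationary. Lower semicontinuity and data processing give (5).

The chain $u_n$ has a strictly positive transition density, so its stationary law is unique. The stationary laws of $x_n$ and $u_n$ correspond bijectively. $\square$

### A.4 THE CHI-SQUARE BOUND

Let $\alpha$ be 1-strongly log-concave, and let $f$ be smooth and bounded with bounded derivatives. Then
$$\operatorname{Var}_\alpha f\le|\mathbb E_\alpha\nabla f|^2+\tfrac12\operatorname{Var}_\alpha\nabla f.\tag{19}$$
We recall the argument of Cordero-Erausquin et al. (2004). By the regularization in A.2, we may assume $\alpha=e^{-H}$ with $H$ smooth. Put $\mathcal L=\Delta-\nabla H\cdot\nabla$. For $k\in C_c^\infty$, Bochner's identity and (F1) give
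$$\|\mathcal Lk\|^2\ge\mathbb E\|\nabla^2k\|_F^2+\mathbb E|\nabla k|^2\ge2\operatorname{Var}\nabla k+|\mathbb E\nabla k|^2.$$
Also $-\mathbb E[f\mathcal Lk]=\operatorname{cov}(\nabla f,\nabla k)+\mathbb E\nabla f\cdot\mathbb E\nabla k$. Cauchy–Schwarz proves (19), because $\mathcal L(C_c^\infty)$ is dense in the centered part of $L^2(\alpha)$.

*Proof of the upper bound in Theorem 2.* Since $\mathrm{KL}\le\chi^2$, Theorem 1 supplies a unique stationary law. Use the coordinates $X=\eta^{-1}F^{1/2}x$ and $Z=\eta^{-1}F^{-1/2}(u-b)$. Under (1), $Z=X+\xi$ and $X$ is log-concave. The conditional law $\alpha_z$ of $X$ is therefore 1-strongly log-concave.

Let $\mu$ be the law of $Z$. Write $Q(z,\cdot)=\alpha_z*\gamma_1$ for the exact transition and $\widetilde Q$ for the approximate one. Their means agree, and $\chi^2(\widetilde Q(z,\cdot)\|Q(z,\cdot))\le\varepsilon$ by data processing.

**A discrete Bochner inequality.** For bounded measurable $\phi$, put $f=\phi*\gamma_1$. The Hermite expansion gives
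$$\operatorname{Var}\big(\phi(x+\xi)-a\cdot\xi\big)=|\nabla f(x)-a|^2+r(x),\qquad r\ge\tfrac12\|\nabla^2f\|_F^2,$$
where $r$ does not depend on $a\in\mathbb R^d$. Set
$$a_z=\mathbb E_{\alpha_z}\nabla f,\qquad v_z=\operatorname{Var}_{\alpha_z}\nabla f,\qquad r_z=\mathbb E_{\alpha_z}r.$$
By (F1), $v_z\le2r_z$. Total variance and (19) give
$$\operatorname{Var}_{Z'\sim Q(z,\cdot)}\big(\phi(Z')-a_z\cdot Z'\big)\le\tfrac32v_z+r_z\le v_z+2r_z.\tag{20}$$
Next, $Q\phi(Z)=\mathbb E[f(X)\mid Z]$ and $\langle\phi,Q\phi\rangle_\mu=\mathbb Ef(X)^2$. Expanding the square and using (19) again,
$$\begin{aligned}\|(I-Q)\phi\|_\mu^2&=\mathbb E\operatorname{Var}(\phi(Z)\mid X)-\mathbb E\operatorname{Var}(f(X)\mid Z)\\&=\int\big(|a_z|^2+v_z+r_z-\operatorname{Var}_{\alpha_z}f\big)\,d\mu\\&\ge\int\big(\tfrac12v_z+r_z\big)\,d\mu.\end{aligned}\tag{21}$$
The difference $\widetilde Q-Q$ annihilates affine functions. Cauchy–Schwarz under $Q(z,\cdot)$, followed by (20) and (21), yields
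$$\|(\widetilde Q-Q)\phi\|_\mu^2\le2\varepsilon\,\|(I-Q)\phi\|_\mu^2.\tag{22}$$

**The stationary density.** By (22), the rule $B(I-Q)\phi=(\widetilde Q-Q)\phi$ defines an operator of norm at most $\sqrt{2\varepsilon}<1$. Extend it by continuity, and by zero on the orthogonal complement of its domain in $L^2(\mu)$. In particular, $B1=0$.

Let $k=(I-B^*)^{-1}1$. Then $k=1+B^*k$ and $\int k\,d\mu=1$. For bounded $\phi$,
$$\langle k,(I-Q)\phi\rangle=\langle k,B(I-Q)\phi\rangle=\langle k,(\widetilde Q-Q)\phi\rangle.$$
Thus the signed measure $k\mu$ is $\widetilde Q$-invariant. So is $|k|\mu$, since $|k|\mu\le(|k|\mu)\widetilde Q$ and the two masses agree. The positive and negative parts of $k\mu$ are then invariant and mutually singular. Uniqueness forces $k\ge0$, so $k$ is the stationary density. Finally,
$$\|k-1\|^2=\|B^*k\|^2\le2\varepsilon\big(1+\|k-1\|^2\big).$$
Rearranging and applying data processing proves (6). Sharpness is proved in A.6. $\square$

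### A.5 GAUSSIAN UPDATES AND FINITE DIFFERENCES

Fix $u$, and let $\alpha$ be the law of $(x-m_\eta(u))/\eta$ under $p_\eta(\cdot\mid u)$. It is centered and 1-strongly log-concave, with covariance $J=J_\eta(u)$.

*Proof of Corollary 1.* Write $\alpha*\gamma_1=e^{-f}\gamma_2$. By (F2), $0\preceq\nabla^2f\preceq(\ell/4)I$. Jensen's inequality gives
$$f(0)\le\mathbb E_{\alpha*\gamma_1}f=-\mathrm{KL}(\alpha*\gamma_1\|\gamma_2)\le0.$$
Let $\sigma=\mathcal N(0,I+S)$, and let $s_i$ be the eigenvalues of $S$. Then
$$e(u)=\mathrm{KL}(\sigma\|\gamma_2)+\mathbb E_\sigma f\le\tfrac12\sum_i g\big(\tfrac{s_i-1}2\big)+\tfrac\ell8\operatorname{tr}(I+S).$$
By (F2), $(1+\ell)^{-1}I\preceq J\preceq I$. Hence $\max\{0,1-\epsilon_--\ell\}\le s_i\le1+\epsilon_+$. The function $g$ is convex and 1-Lipschitz on $[-1/2,\infty)$, so each $g((s_i-1)/2)$ is at most $g_*+\ell/2$. This gives
$$e(u)\le\tfrac d2\big[g_*+(1+\epsilon_+/4)\ell\big].$$
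Apply (5) with $K(\ell)\le2+\ell/4$. $\square$

*Proof of Corollary 2.* Let $T$ transport $\gamma_1$ to $\alpha$ as in (F5). The Gaussian Poincaré inequality gives $J\preceq\mathbb E(\nabla T)^2\preceq\mathbb E\nabla T$. By Gaussian integration by parts,
$$\mathbb E|T(\xi)-J\xi|^2=\operatorname{tr}J-2\operatorname{tr}(J\,\mathbb E\nabla T)+\operatorname{tr}J^2\le\operatorname{tr}(J-J^2).$$
Couple the normalized noise in (2) with $T(\omega\xi)\sim\alpha$. Joint convexity of KL, independence of $\xi'$, and Minkowski's inequality give
$$2e(u)\le\mathbb E\big|\omega G_\delta+R^{1/2}\xi'-T(\omega\xi)\big|^2\le\big(\sqrt{\operatorname{tr}\Phi_\eta}+\zeta\big)^2+\operatorname{tr}R.$$
Since $G_\delta=\int_0^1J_\eta(u+s\delta\xi)\,\xi\,ds$, we have $\zeta^2\le d$. Thus $e$ is bounded, and (5) gives (8).

If $V$ is $\Lambda$-Lipschitz, then $v(u)=u-m_\eta(u)=\eta^2\mathbb E[\nabla V(x)\mid u]$ has norm at most $\eta^2\Lambda$. Moreover, $\operatorname{tr}\Phi_\eta\le\operatorname{tr}(I-J_\eta)=\operatorname{div}v$. Integrating by parts in the observation noise $\eta F^{1/2}\xi$ gives
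$$\mathbb E_\nu\operatorname{div}v=\eta^{-1}\,\mathbb E\big[(F^{-1/2}\xi)\cdot v(u)\big]\le\eta\Lambda\sqrt{\operatorname{tr}F^{-1}}.\qquad\square$$

### A.6 SMALL COUPLING AND SHARPNESS

Take $d=1$, $A=1$, $y=0$, and $\sigma_y=\tau$. Let the prior potential $V$ be smooth, with $V'$ and $V''$ bounded. It need not be convex. Write $H=V+x^2/(2\tau^2)$, so that $\pi\propto e^{-H}$.

**Lemma 3.** *Consider updates $x'=m_\eta(u)+\eta Y$ whose laws depend weakly continuously on $u$. Suppose that $\mathbb EY=0$. As $\eta\to0$, suppose that $\mathbb EY^2\to1+2a$ and $\mathbb E|Y|^3=O(1)$, uniformly in $u$. Then a unique stationary law exists for small $\eta$, and $\pi_{\rm out}$ converges weakly to the law proportional to $e^{-H/(1+a)}$.*

*Proof.* Integration by parts gives $m_\eta(u)=u-\eta^2\mathbb E[V'(x)\mid u]$. Together with (F2), this shows that the exact conditional satisfies $\mathbb E|x-u|^2=O(\eta^2)$. Hence $m_\eta(u)=u-\eta^2V'(u)+O(\eta^3)$.

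The next state is $u'=F(m_\eta(u)+\eta Y)+\eta\sqrt F\,\xi$, where $F=1-\eta^2/\tau^2$. Uniformly in $u$,
$$\mathbb E[u'-u\mid u]=-\eta^2H'(u)+O(\eta^3),\qquad\operatorname{Var}(u'\mid u)=2(1+a)\eta^2+o(\eta^2).$$
The centered third absolute moment is $O(\eta^3)$.

Since $|\mathbb E[u'\mid u]|\le F|u|+(1-F)\tau^2\|V'\|_\infty$, convexity gives $\mathbb E[u'^2\mid u]\le Fu^2+O(\eta^2)$. This drift bound and the Feller property give stationary laws with uniformly bounded second moments. Positivity of the transition density gives uniqueness.

For $f\in C_c^\infty$, Taylor expansion about the conditional mean, and then about $u$, gives
$$\mathbb E[f(u')-f(u)\mid u]=\eta^2\big[(1+a)f''-H'f'\big](u)+o(\eta^2)(1+u^2).$$
Every weak limit $\nu$ of the stationary laws therefore satisfies $((1+a)\nu'+H'\nu)'=0$ in distributions. Thus $(\nu e^{H/(1+a)})'$ is a constant multiple of $e^{H/(1+a)}$. The latter has infinite integral on both half-lines, so nonnegativity of $\nu$ forces the constant to vanish. This identifies $\nu$. The readout moves $u$ by $O(\eta)$ in $L^2$, so it has the same limit. $\square$

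**Limits of the local errors.** For $\alpha$ as in A.5, write $\alpha*\gamma_1=e^{-f}\gamma_2$. By (F2), $|f''|=O(\eta^2)$, uniformly in $u$. Zero mean and integration by parts give $\mathbb E_{\alpha*\gamma_1}f'=0$, so $f'(0)=O(\eta^2)$. Normalization then gives $f(0)=O(\eta^2)$. Hence
$$|f(z)|\le O(\eta^2)(1+z^2),\qquad J_\eta(u)=1+O(\eta^2).\tag{23}$$
For $S=(1+2a)J_\eta$, it follows that, uniformly in $u$,
$$e(u)\to\mathrm{KL}(\gamma_{2+2a}\|\gamma_2)=g(a)/2.$$

*Proof of Proposition 1.* For part 1, take $V(x)=\sqrt{x^2+j^{-2}}$ and $\tau=j$, and let $\eta_j\to0$ sufficiently fast. By Lemma 3, $\pi$ and $\pi_{\rm out}$ converge weakly to Laplace laws of scales $1$ and $1+a$. The posterior variances also converge, by dominated convergence.

The two limits have KL divergence $g(a)$ and variance ratio $(1+a)^2$. Lower semicontinuity gives both lower bounds, and (5) gives the matching KL upper bound. Products of this example cover every $d$.

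For part 2, take $V(x)=\frac{1+a}2\log(1+x^2)$. The limit in Lemma 3 is proportional to
$$(1+x^2)^{-1/2}e^{-x^2/(2(1+a)\tau^2)}.$$
As $\tau\to\infty$, this law gives vanishing mass to every bounded interval, whereas $\pi$ converges to the prior. Choosing $\eta$ sufficiently small for each $\tau$ proves the claim. $\square$

*Proof of sharpness in Theorem 2.* Use the log-concave priors above. For $0<a<1$, let $Y$ have the positive density
$$\gamma_1+a\gamma_1''=\big(1+a(x^2-1)\big)\gamma_1.$$
It is centered and has variance $1+2a$. Its convolution with $\gamma_1$ is $\big(1+\frac a2(z^2/2-1)\big)\gamma_2$. By (23) and dominated convergence, the local chi-square error tends uniformly to $a^2/2$.

Lemma 3 again yields Laplace laws of scales $1+a$ and $1$. By lower semicontinuity,
$$\liminf\chi^2(\pi_{\rm out}\|\pi)\ge\frac1{(1+a)(1-a)}-1=\frac{a^2}{1-a^2}.$$
The hypothesis of Theorem 2 eventually holds whenever $a^2<2\varepsilon$. Letting $a\uparrow\min\{\sqrt{2\varepsilon},1\}$ gives $2\varepsilon/(1-2\varepsilon)$ when $\varepsilon<1/2$, and infinity otherwise. $\square$
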